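\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{e}}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{A Short Stability Proof for Neural-Operator Adaptive Control\\ of $2\times2$ Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized freeway traffic models lead to $2\times2$ hyperbolic systems with unknown coefficients. Lv, Wang, Zhang and Yu control such systems with a passive identifier and a backstepping gain computed by a neural operator. We give a short, self-contained proof of their stability theorem. Assume that the parameters and their initial estimates obey known bounds, and that the gain error stays below a threshold fixed by these bounds and the transport speeds. Then every global closed-loop solution satisfies a global $L^2$ stability estimate, and its states converge to zero in the supremum norm. The proof freezes the estimates at each instant and uses the kernel only to predict the uncontrolled boundary value. It needs no target PDE, no inverse transformation and no time derivative of the kernel. The printed theorem needs three repairs. We correct a misprint in the identifier, correct the argument of one coefficient in the kernel equations, and, for unbounded initial states, start the supremum-norm bounds after a fixed time. Examples show that the theorem is false without either of the last two repairs.
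\end{abstract}

\section{Introduction}

Stop-and-go waves on a congested freeway are described by the Aw--Rascle--Zhang (ARZ) model \cite{AR,Z}. Its linearization is a pair of counter-propagating transport equations, which can be stabilized from one end of the road by backstepping \cite{YK}. The coupling between the equations depends on driver behavior and is poorly known. This led Lv, Wang, Zhang and Yu \cite{LWZY} to study a general $2\times2$ system with four unknown coefficient functions and an unknown boundary parameter. Their main result, \cite[Theorem 4]{LWZY}, concerns the stability of an adaptive controller whose gain is supplied by a neural operator. The purpose of this paper is to prove that result more simply.

\subsection{Adaptive backstepping for hyperbolic systems}

The backstepping kernels for $2\times2$ systems were introduced in \cite{VKC,CVKB}. Anfinsen and Aamo \cite{AA18,AA19} combined them with a passive identifier for unknown constant coefficients, and the analysis in \cite{LWZY} follows theirs. It maps the identifier to a time-varying target system, inverts the transformation, and estimates the time derivatives of the kernels. It then builds a weighted Lyapunov functional for the target system and appeals to a convergence lemma for the resulting differential inequality. A second backstepping transformation gives pointwise convergence.

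Our proof rests on three other known ideas. A boundary input can be designed by predicting its effect at the opposite boundary, as Strecker and Aamo do for known plants \cite{SA,SAC}. Exchanging the roles of space and time recovers a hyperbolic state from one boundary trace \cite{Ru}. Finally, certainty-equivalence controllers can be analyzed with frozen estimates and a square-integrable identification error \cite{GRC,HM}.

\subsection{Neural operators in the adaptive loop}

Operator learning \cite{Lu} avoids solving the kernel equations after every parameter update. Lamarque, Bhan, Shi and Krstic \cite{LBSK} introduced it into adaptive PDE control. In their ``gain-only'' analysis the exact kernel is used in the proof and the approximation error appears only at the controlled boundary. We keep this device, as does \cite{LWZY}. Related results cover swapping identifiers \cite{ZXXL} and nonlinear Volterra plants \cite{K26}. These works also use time-varying transformations and Lyapunov analysis of a target system. Frozen kernels appear in event-triggered gain scheduling \cite{ZEAY}, where the coefficients are known and the controller itself holds its gain between events. Here the freezing takes place only in the proof.

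\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item For global solutions with bounded parameters and a uniformly small gain error, we reduce the repaired theorem to the scalar recursion
\[
N_{k+1}\le \tfrac12N_k+H_k(1+N_k),\qquad \textstyle\sum_kH_k<\infty ,
\]
where $N_k$ is the sampled energy of the plant and of the identifier error. Of the kernel we use only its equation and its boundedness. No external stability or convergence theorem is needed.
\item We show that the theorem fails with the kernel equations as printed in \cite{LWZY}, and we prove it for the kernel that produces the target system stated there. Section~\ref{sec:main} lists all differences from the printed statement.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:design} describes the plant and the identifier. Section~\ref{sec:kernel} treats the kernel and its approximation. Section~\ref{sec:main} proves the theorem, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

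\medskip\noindent\textbf{Notation.} The norms of $L^2(0,1)$, $L^1(0,1)$ and $L^\infty(0,1)$ in the space variable are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Constants written $C$ depend only on the speeds $\lambda,\mu$ and the bounds $\bar c_i,\bar r$ below. Constants written $C_*$ may also depend on the design gains. Both may change from line to line.

\section{Nominal Adaptive Control Design}\label{sec:design}

\subsection{The plant}

Let $\lambda,\mu>0$ be known, and put
\[
\varpi=\begin{pmatrix}u\\ m\end{pmatrix},\quad
\Lambda=\begin{pmatrix}\lambda&0\\0&-\mu\end{pmatrix},\quad
A=\begin{pmatrix}c_1&c_2\\c_3&c_4\end{pmatrix},\quad
y(t)=m(0,t),\quad d=\max\Big\{\frac1\lambda,\frac1\mu\Big\}.
\]
The plant, on $0<x<1$, is
\begin{equation}\label{plant}
\varpi_t+\Lambda\varpi_x=A(x)\varpi,\qquad u(0,t)=ry(t),\qquad m(1,t)=U(t).
\end{equation}
The linearized ARZ model is the case $c_1=c_2=c_4=0$. We call a pair $(A,r)$ \emph{admissible} if the entries of $A$ are Borel functions with $|c_i|\le\bar c_i$, and $|r|\le\bar r$.

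\begin{assumption}\label{ass}
The bounds $\bar c_1,\dots,\bar c_4,\bar r$ are known, and the unknown pair $(A,r)$ is admissible.
\end{assumption}

Solutions are understood in the usual $L^2$ sense. The states are continuous in time with values in $L^2(0,1)$. Each component is absolutely continuous along almost every one of its characteristic lines and satisfies its equation there. The boundary conditions hold for almost every $t$. All integrations by parts below follow from the product rule along characteristics and Fubini's theorem.

Whatever the input, the trace $y$ controls the whole state.

\begin{lemma}[The state from one boundary trace]\label{lem:side}
For $d\le a<b$ and $\nu\in\{2,\infty\}$, solutions of \eqref{plant} satisfy
\[
\|\varpi(x,\cdot)\|_{L^\nu(a,b)}\le C\|y\|_{L^\nu(a-d,\,b+d)}\qquad\text{for almost every }x .
\]
\end{lemma}

\begin{proof}
Integration along characteristics from $x=0$ gives
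\begin{align*}
u(x,t)&=ry\big(t-\tfrac x\lambda\big)+\frac1\lambda\int_0^x(A\varpi)_1\big(\xi,t-\tfrac{x-\xi}\lambda\big)\,d\xi,\\
m(x,t)&=y\big(t+\tfrac x\mu\big)-\frac1\mu\int_0^x(A\varpi)_2\big(\xi,t+\tfrac{x-\xi}\mu\big)\,d\xi .
\end{align*}
Write this as $\varpi=\varpi^0+\mathcal V\varpi$. Let $[\phi]_x$ be the $L^\nu$ norm of $\phi(x,\cdot)$ on $(a-(1-x)d,\ b+(1-x)d)$. Then $[\varpi^0]_x\le C[y]_0$ and $[\mathcal V\phi]_x\le C\int_0^x[\phi]_\xi\,d\xi$. The case $\nu=2$ shows that $\mathcal V^k\varpi\to0$, so $\varpi=\sum_k\mathcal V^k\varpi^0$. For either $\nu$ we have $[\mathcal V^k\varpi^0]_x\le C^{k+1}[y]_0/k!$, and summing proves the claim.
\end{proof}

\subsection{The passive identifier}

Let $\hat\varpi=(\hat u,\hat m)^T$ and $e=(e_1,e_2)^T=\varpi-\hat\varpi$. Hats on parameters denote estimates, and $\tilde A=A-\hat A$, $\tilde r=r-\hat r$. The identifier is
\begin{equation}\label{ident}
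\hat\varpi_t+\Lambda\hat\varpi_x=\hat A\varpi+\rho\|\varpi\|^2e,\qquad
\hat u(0,t)=\frac{\hat r y+u(0,t)y^2}{1+y^2},\qquad \hat m(1,t)=U(t).
\end{equation}
Its error therefore obeys
\begin{equation}\label{err}
e_t+\Lambda e_x=\tilde A\varpi-\rho\|\varpi\|^2e,\qquad
e_1(0,t)=\frac{\tilde ry}{1+y^2},\qquad e_2(1,t)=0 .
\end{equation}
The estimates are absolutely continuous in $t$ and satisfy, almost everywhere,
\begin{equation}\label{law}
\begin{aligned}
\partial_t\hat c_1&=\Proj_{\bar c_1}\{\gamma_1\E^{-\gamma x}e_1u,\hat c_1\},&
\partial_t\hat c_2&=\Proj_{\bar c_2}\{\gamma_2\E^{-\gamma x}e_1m,\hat c_2\},\\
\partial_t\hat c_3&=\Proj_{\bar c_3}\{\gamma_3\E^{\gamma x}e_2u,\hat c_3\},&
\partial_t\hat c_4&=\Proj_{\bar c_4}\{\gamma_4\E^{\gamma x}e_2m,\hat c_4\},\\
\dot{\hat r}&=\Proj_{\bar r}\{\gamma_5e_1(0,t)y,\hat r\}.
\end{aligned}
\end{equation}
Here $\rho,\gamma,\gamma_1,\dots,\gamma_5>0$ are the design gains. The value $\Proj_{\bar\omega}\{v,\hat\omega\}$ is $0$ if $|\hat\omega|\ge\bar\omega$ and $\hat\omega v\ge0$, and is $v$ otherwise. Define
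\begin{gather*}
S=\|\varpi\|^2+\|\hat\varpi\|^2+\sum_{i=1}^4\|\tilde c_i\|^2+\tilde r^2,\qquad
\sigma=\frac{|\tilde ry|}{\sqrt{1+y^2}},\\
h=\Big((1+\|\varpi\|^2)\|e\|^2+e_2^2(0,t)+\sigma^2\Big)^{1/2}.
\end{gather*}

\begin{lemma}[Identifier bounds]\label{lem:id}
If Assumption~\ref{ass} holds and $(\hat A,\hat r)$ is admissible at $t=0$, then it stays admissible, and
\begin{equation}\label{idb}
\sup_{t\ge0}\Big(\sum_{i=1}^4\|\tilde c_i\|^2+\tilde r^2\Big)+\int_0^\infty h^2\,dt\le C_*S(0),\qquad
\|\partial_t\hat A\|_1+|\dot{\hat r}|\le C_*h .
\end{equation}
\end{lemma}

This is the standard passivity estimate \cite{AA19,LWZY}. Its short proof is in Appendix~\ref{app}.

\section{Gain Kernels and Their Neural-Operator Approximation}\label{sec:kernel}

\subsection{Properties of the kernel}

Fix a time-independent admissible pair $(B,q)$, where $B$ has entries $b_1,\dots,b_4$. Its kernel is the row vector $K=(K^u,K^m)$ on $0\le\xi\le x\le1$ that solves, along characteristics,
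\begin{equation}\label{ker}
\begin{gathered}
\mu K_x-K_\xi\Lambda=K\big(B(\xi)-b_4(x)I\big),\\
K^u(x,x)=-\frac{b_3(x)}{\lambda+\mu},\qquad K^m(x,0)=\frac{\lambda q}{\mu}K^u(x,0).
\end{gathered}
\end{equation}

\begin{lemma}[Kernel bound]\label{lem:ker}
Problem \eqref{ker} has a unique bounded solution, and $|K|\le C$.
\end{lemma}

\begin{proof}
We use successive approximations, as in \cite{CVKB}. Let $(R^u,R^m)$ be the right side of the PDE and let $s=(\lambda x+\mu\xi)/(\lambda+\mu)$. Then \eqref{ker} means
\begin{align*}
K^u(x,\xi)&=-\frac{b_3(s)}{\lambda+\mu}+\frac1\mu\int_s^xR^u\big(x',\xi+\tfrac\lambda\mu(x-x')\big)\,dx',\\
K^m(x,\xi)&=\frac{\lambda q}\mu K^u(x-\xi,0)+\frac1\mu\int_{x-\xi}^xR^m(x',\xi-x+x')\,dx'.
\end{align*}
Inserting the first equation into the second gives $K=K^0+\mathcal WK$ with $|K^0|\le C$. The operator $\mathcal W$ integrates only over $x'\le x$, so $|\mathcal W^k\phi|\le\sup|\phi|\,(Cx)^k/k!$. Hence $\sum_k\mathcal W^kK^0$ is the unique bounded solution, and it is bounded by $C$.
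\end{proof}

The next lemma is the only place where the kernel equation enters the stability proof. It says that the control error at time $t$ determines the uncontrolled boundary value one transit time later.

\begin{lemma}[Prediction]\label{lem:pred}
Fix $t$ and put $X(\tau)=1-\mu(\tau-t)$. Suppose that $p=(p_1,p_2)^T$ satisfies
\[
p_\tau+\Lambda p_x=Bp+f,\qquad p_1(0,\tau)=qp_2(0,\tau)+g(\tau),\qquad t\le\tau\le t+1/\mu,
\]
with $f,g$ integrable, and that the equation for $p_2$ holds along the line $x=X(\tau)$. Then
\begin{equation}\label{pred}
\begin{aligned}
|p_2(0,t+1/\mu)|\le{}& C\Big|p_2(1,t)-\int_0^1K(1,\xi)p(\xi,t)\,d\xi\Big|\\
&+C\int_t^{t+1/\mu}\Big(|f(X(\tau),\tau)|+\|f(\tau)\|_1+|g(\tau)|\Big)\,d\tau .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $K$ at $(X(\tau),\xi)$. Its two components then have the same characteristics in the $(\xi,\tau)$ plane as $p_1$ and $p_2$. So the product rule applies, and \eqref{ker} gives
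\[
(\partial_\tau+\lambda\partial_\xi)(K^up_1)+(\partial_\tau-\mu\partial_\xi)(K^mp_2)=b_4(X)Kp+Kf .
\]
Integrate over $0<\xi<X(\tau)$. By the boundary conditions in \eqref{ker}, the inflow at $\xi=0$ is $\lambda K^up_1-\mu K^mp_2=\lambda K^ug$, and the inflow at $\xi=X$ is $-(\lambda+\mu)K^up_1=b_3p_1$. Thus
\[
\frac d{d\tau}\int_0^XKp\,d\xi=b_4(X)\int_0^XKp\,d\xi+\int_0^XKf\,d\xi+\lambda K^u(X,0)g+b_3(X)p_1(X,\tau).
\]
Subtract this from $\frac d{d\tau}p_2(X,\tau)=(b_3p_1+b_4p_2+f_2)(X,\tau)$. The scalar $Z(\tau)=p_2(X,\tau)-\int_0^XKp\,d\xi$ satisfies
\begin{equation}\label{Zode}
\dot Z=b_4(X)Z+f_2(X,\tau)-\int_0^XKf\,d\xi-\lambda K^u(X,0)g .
\end{equation}
Since $Z(t+1/\mu)=p_2(0,t+1/\mu)$ and $|K|\le C$, variation of constants gives \eqref{pred}.
\end{proof}

For $p=\varpi$ or $p=\hat\varpi$, the hypothesis about the line $x=X(\tau)$ holds for almost every $t$. The exceptional set does not depend on $(B,q)$.

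\subsection{Approximation of the gain}

Let $\breve K(\cdot,\cdot,t)$ be the kernel of the current estimate $(\hat A(\cdot,t),\hat r(t))$. The controller is
\begin{equation}\label{ctrl}
U(t)=\int_0^1\hat K(1,\xi,t)\,\hat\varpi(\xi,t)\,d\xi ,
\end{equation}
where $\hat K$ is measurable and has accuracy $\epsilon$:
\begin{equation}\label{acc}
\|\hat K(1,\cdot,t)-\breve K(1,\cdot,t)\|_\infty\le\epsilon\qquad\text{for all }t\ge0 .
\end{equation}
In \cite{LWZY}, $\hat K$ is the output of a DeepONet that is accurate on a compact set of continuous parameters. Condition \eqref{acc} then holds as long as the estimates lie in that set, which is where the network is defined. The proof in \cite{LWZY} assumes the same condition. We use no other property of $\hat K$.

\section{Stabilization under the Approximate Gain}\label{sec:main}

\begin{theorem}[Stabilization under approximate adaptive backstepping]\label{thm}
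There is $\epsilon_0>0$, depending only on $\lambda,\mu,\bar c_1,\dots,\bar c_4,\bar r$, with the following property. Let Assumption~\ref{ass} hold and let the design gains be any positive numbers. Consider a solution on $[0,\infty)$ of \eqref{plant}, \eqref{ident}, \eqref{law}, \eqref{ctrl}, with initial states in $L^2(0,1)$ and admissible initial estimates. If \eqref{acc} holds with $\epsilon<\epsilon_0$, then:
\begin{enumerate}
\item[(i)] $\|u\|,\|m\|,\|\hat u\|,\|\hat m\|$ belong to $L^2\cap L^\infty(0,\infty)$ and tend to zero.
\item[(ii)] $\|u\|_\infty,\|m\|_\infty,\|\hat u\|_\infty,\|\hat m\|_\infty$ belong to $L^2\cap L^\infty(3d,\infty)$ and tend to zero. If the initial states are bounded, these norms belong to $L^2\cap L^\infty(0,\infty)$.
\item[(iii)] There are $\theta_1,\theta_2>0$, depending only on the speeds, the bounds and the design gains, such that
\[
S(t)\le\theta_2S(0)\,\E^{\theta_1S(0)}\qquad\text{for all }t\ge0 .
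\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Relation to the printed statement.} This is \cite[Theorem 4]{LWZY}, and (iii) is its estimate (30) with $k_1=2$, $k_2=1$. There are three repairs.
\begin{enumerate}
\item Equation (5) of \cite{LWZY} has $\hat ru(0,t)$ where \eqref{ident} has $\hat ry$. The error equation (9) used throughout that paper is our \eqref{err}, which requires $\hat ry$.
\item Equation (20) of \cite{LWZY} amounts to \eqref{ker} with $b_4(\xi)$ in place of $b_4(x)$. The two agree when $\hat c_4$ does not depend on $x$. In general it is \eqref{ker} that yields the target system (22) of \cite{LWZY}, and the theorem is false for the printed kernel (Section~\ref{sec:ex1}).
\item For unbounded initial states, the supremum norms need not be finite near $t=0$ (Section~\ref{sec:ex2}).
\end{enumerate}
We read the bounds on the initial estimates in the supremum norm, as in \cite[Lemma 1]{LWZY}. We do not need their Lipschitz continuity. Like the original, the theorem is a statement about solutions and does not assert their existence.

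\begin{proof}[Proof of Theorem~\ref{thm}]
Let $N=\|\varpi\|^2+\|e\|^2$ and assume $\epsilon\le1$. By Lemma~\ref{lem:ker} and \eqref{acc}, $U^2\le CN$.

\medskip\noindent\emph{A. Contraction over one time window.}
We first bound the growth of $N$. Put $Q=\|u\|^2+\beta\|m\|^2+\|e\|^2$ with $\beta=1+(1+5\lambda\bar r^2)/\mu$. Differentiate along \eqref{plant} and \eqref{err}, and drop the nonpositive term containing $\rho$. Since $|u(0,t)|\le\bar r|y|$ and $|e_1(0,t)|\le2\bar r|y|$,
\[
\dot Q\le(5\lambda\bar r^2-\beta\mu)y^2+\beta\mu U^2+CN\le-y^2+CQ .
\]
Gr\"onwall's inequality gives
\begin{equation}\label{grow}
N(\tau)+\int_t^\tau y^2\le CN(t)\qquad\text{for }t\le\tau\le t+7d .
\end{equation}

Now take any window of length $7d$ and shift time so that it is $[0,7d]$. Write $n=N(0)^{1/2}$ and $\eta=\|h\|_{L^2(0,7d)}$. By \eqref{grow} and Lemma~\ref{lem:side},
\begin{equation}\label{crude}
\sup_{[0,7d]}N^{1/2}+\|y\|_{L^2(0,7d)}+\operatorname*{ess\,sup}_x\|\varpi(x,\cdot)\|_{L^2(d,6d)}\le Cn .
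\end{equation}
Let $D(x)=\int_0^{7d}|\partial_t\hat A(x,t)|\,dt$. By \eqref{idb}, both $\|D\|_1$ and the variation of $\hat r$ over the window are at most $C_*\eta$.

Fix $t\in[d,5d]$ and freeze the estimates at time $t$. The function $p=\hat\varpi$ satisfies the equations of Lemma~\ref{lem:pred} with $(B,q)=(\hat A(\cdot,t),\hat r(t))$ and
\begin{align*}
f(\cdot,\tau)&=\hat A(t)e+\rho\|\varpi\|^2e+\big(\hat A(\tau)-\hat A(t)\big)\varpi,\\
g(\tau)&=\tilde r(\tau)y+\big(\hat r(\tau)-\hat r(t)\big)y-e_1(0,\tau)+\hat r(t)e_2(0,\tau),
\end{align*}
where all states are evaluated at time $\tau\in[t,t+1/\mu]\subset[d,6d]$. We have $|\tilde ry|\le\sigma(1+|y|)$ and $|e_1(0,\tau)|\le\sigma\le h$. So $f$ and $g$ have majorants that do not depend on $t$:
\[
|f|\le F:=C_*(1+\|\varpi\|^2)|e|+D|\varpi|,\qquad |g|\le G:=C_*\big(h+h|y|+\eta|y|\big).
\]
Moreover, $(1+\|\varpi\|^2)\|e\|\le C(1+n)h$ on the window. Hence \eqref{crude} and the Cauchy--Schwarz inequality give
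\begin{equation}\label{FG}
\int_0^1\|F(x,\cdot)\|_{L^2(d,6d)}\,dx+\|G\|_{L^1(d,6d)}\le C_*\eta(1+n).
\end{equation}

The kernel of the frozen pair is $\breve K(\cdot,\cdot,t)$. By \eqref{ctrl} and \eqref{acc}, the first term on the right of \eqref{pred} is therefore at most $C\epsilon n$. Since $y=\hat m(0,\cdot)+e_2(0,\cdot)$, Lemma~\ref{lem:pred} and \eqref{FG} show that for almost every $t\in[d,5d]$
\[
|y(t+1/\mu)|\le C\epsilon n+h(t+1/\mu)+C\int_0^1F\Big(x,t+\frac{1-x}\mu\Big)\,dx+C_*\eta(1+n).
\]
Take the $L^2(d,5d)$ norm in $t$, and use Minkowski's inequality and \eqref{FG} for the integral. This yields
\begin{equation}\label{ysmall}
\|y\|_{L^2(2d,5d)}\le C\epsilon n+C_*\eta(1+n).
\end{equation}
Now apply \eqref{grow}, then Lemma~\ref{lem:side} together with $\|e\|\le h$, and then \eqref{ysmall}:
\[
N(7d)\le C\int_{3d}^{4d}N\,dt\le C\|y\|_{L^2(2d,5d)}^2+C\eta^2\le C_0\epsilon^2n^2+C_*\eta^2(1+n^2).
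\]
The constant $C_0$ depends only on the speeds and the bounds. Set $\epsilon_0=\min\{1,(2C_0)^{-1/2}\}$.

Return to the original time variable. Put $N_k=N(7kd)$ and $H_k=C_*\int_{7kd}^{7(k+1)d}h^2\,dt$. For $\epsilon<\epsilon_0$ we have proved
\begin{equation}\label{rec}
N_{k+1}\le\tfrac12N_k+H_k(1+N_k),\qquad H:=\sum_{k\ge0}H_k\le C_*S(0),
\end{equation}
where the bound on $H$ comes from \eqref{idb}. It follows that $1+N_{k+1}\le(1+H_k)(1+N_k)$, and so
\begin{equation}\label{Nk}
N_k\le(1+N_0)\E^H-1\le(N_0+H)\E^H .
\end{equation}
Summing \eqref{rec} gives $\frac12\sum_kN_k\le N_0+H(1+N_0)\E^H<\infty$. By \eqref{grow}, $N$ is integrable, bounded and tends to zero. This proves (i).

\medskip\noindent\emph{B. Pointwise bounds and convergence.}
Apply Lemma~\ref{lem:pred} to $p=\varpi$ with the true parameters and $f=g=0$. It gives
\[
|y(t+1/\mu)|\le C\big(|U(t)|+\|\varpi(t)\|\big)\le CN(t)^{1/2}\qquad\text{for almost every }t .
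\]
On any window, shifted to $[0,7d]$ as before, we get $|y|\le Cn$ on $(d,7d)$. Lemma~\ref{lem:side} then gives $|\varpi|\le Cn$ for times in $(2d,6d)$. Integrate \eqref{err} along characteristics from the inflow boundaries. This takes time at most $d$, the inflow values are at most $2\bar r|y|$, and the damping contributes a factor at most one. Hence $|e|\le Cn$ for times in $(3d,6d)$. These bounds hold almost everywhere, and continuity in $L^2$ extends them to the time $3d$. Thus
\[
\|\varpi(t+3d)\|_\infty+\|e(t+3d)\|_\infty\le CN(t)^{1/2}\qquad\text{for all }t\ge0,
\]
and (i) gives the first assertion of (ii).

Suppose the initial states are bounded. Integrate \eqref{plant} forward along characteristics, and substitute the resulting formula for $y$ into the one for $u$. This is a Volterra equation in $t$ whose data, the initial state and $U$, are bounded. The series argument of Lemma~\ref{lem:side}, with $x$ and $t$ exchanged, bounds $\varpi$ and $y$ on $[0,3d]$. Integrating \eqref{err} as above then bounds $e$ there. This completes (ii).

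\medskip\noindent\emph{C. Global stability estimate.}
By \eqref{grow}, \eqref{Nk} and \eqref{idb},
\[
S(t)\le C(N_0+H)\E^H+C_*S(0).
\]
Since $N_0+H\le C_*S(0)$, this is (iii).
\end{proof}

\section{Examples: Why the Statement Needs Repair}\label{sec:examples}

\subsection{The printed kernel need not stabilize}\label{sec:ex1}

Take $\lambda=\mu=r=1$ and $c_1=c_2=0$. Let $c_3$ and $c_4$ be smooth and supported in $(\frac12,\frac34)$ and $(\frac34,1)$ respectively, with $\int_0^1c_3=-1$ and $\int_0^1c_4=\log3$. The printed equations, that is \eqref{ker} with $b_4(\xi)$ in place of $b_4(x)$, have the solution
\[
K^u(x,\xi)=-\tfrac12c_3\big(\tfrac{x+\xi}2\big),\qquad K^m=0 ,
\]
because $c_4(\xi)K^u(x,\xi)=0$ and $K^u(x,0)=0$. It is unique by the proof of Lemma~\ref{lem:ker}. Let $\hat K$ be a time-independent $\epsilon$-approximation of this kernel.

We look for a solution with exact estimates and $\hat\varpi=\varpi$. Then $e=0$, so the estimates stay constant. Since $r=1$, the two forms of the identifier's boundary condition coincide. The functions
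\[
u=\E^{s(t-x)},\qquad m=\E^{st}\phi_s(x),\qquad
\phi_s(x)=\exp\Big(sx-\int_0^xc_4\Big)\Big(1-\int_0^xc_3(\xi)\E^{-2s\xi}\,d\xi\Big)
\]
satisfy the plant equations and the condition at $x=0$. They satisfy the feedback law exactly when
\[
\Delta(s):=\phi_s(1)-\int_0^1\Big(\hat K^u(1,\xi)\E^{-s\xi}+\hat K^m(1,\xi)\phi_s(\xi)\Big)\,d\xi=0 .
\]
We have $\Delta(0)=\frac23-1+O(\epsilon)$, while $\E^{-s}\Delta(s)\to\frac13$ as $s\to\infty$. For every sufficiently small $\epsilon$, including $\epsilon=0$, there is therefore a root $s>0$. The closed loop has a smooth, exponentially growing solution.

The printed kernel does work when $\hat c_4$ is nearly constant in space. It adds the term $\int_0^X(b_4(X)-b_4(\xi))Kp\,d\xi$ to \eqref{Zode}. Part A then goes through with $\epsilon$ replaced by $\epsilon+\sup_t\operatorname{osc}\hat c_4(\cdot,t)$, and Parts B and C are unchanged. So (i)--(iii) hold for the printed kernel whenever this sum is small enough.

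\subsection{Unbounded initial states}\label{sec:ex2}

Take $A=0$ and $u(x,0)=x^{-1/4}$, which lies in $L^2(0,1)$. For any input, $u(x,t)=(x-\lambda t)^{-1/4}$ when $x>\lambda t$. Hence $\|u(t)\|_\infty=\infty$ for all $t<1/\lambda$, and the supremum-norm bounds cannot start at $t=0$.

\section{Conclusion}\label{sec:conclusion}

With the repairs listed in Section~\ref{sec:main}, the stability theorem of \cite{LWZY} follows from one prediction formula and elementary energy estimates. The controller makes the uncontrolled boundary value small, and that value controls the state. Because the kernel is frozen anew at each instant, its dependence on time never has to be estimated. The result applies to global solutions along which the gain remains accurate. Existence of solutions, and keeping the estimates inside the training set of a given network, are separate questions that we have not addressed.

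\appendix
\section{Proof of Lemma~\ref{lem:id}}\label{app}

By its definition, the projection keeps $|\hat\omega|\le\bar\omega$ and satisfies $|\Proj_{\bar\omega}\{v,\hat\omega\}|\le|v|$. If $|\omega|\le\bar\omega$, it also satisfies $-(\omega-\hat\omega)\Proj_{\bar\omega}\{v,\hat\omega\}\le-(\omega-\hat\omega)v$. The first property gives admissibility. The second gives $\|\partial_t\hat A\|_1\le C_*\|e\|\|\varpi\|$ and $|\dot{\hat r}|\le\gamma_5|e_1(0,t)y|\le\gamma_5\sigma$, which is the second bound in \eqref{idb}.

For the first bound, let
\[
W=\int_0^1\big(\E^{-\gamma x}e_1^2+\E^{\gamma x}e_2^2\big)\,dx,\qquad
V=W+\sum_{i=1}^4\frac{\|\tilde c_i\|^2}{\gamma_i}+\frac{\lambda\tilde r^2}{\gamma_5}.
\]
Differentiate along \eqref{err} and \eqref{law}. By the third property, the terms containing $\tilde c_i$ have a nonpositive sum. What remains is
\[
\dot V\le-\big(\gamma\min\{\lambda,\mu\}+2\rho\|\varpi\|^2\big)W-\mu e_2^2(0,t)+\lambda e_1^2(0,t)-2\lambda\tilde r\,e_1(0,t)y .
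\]
The boundary condition in \eqref{err} gives $\tilde r\,e_1(0,t)y=\sigma^2\ge e_1^2(0,t)$, so the last two terms add up to at most $-\lambda\sigma^2$. Hence $\dot V\le-h^2/C_*$. Integrating, and using $V(0)\le C_*S(0)$, proves the first bound in \eqref{idb}.\qed

\end{document}
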